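\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\RLF}{\mathrm{RLF}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{example}[Theorem]{Example}
\numberwithin{equation}{section}

\title[Reversible integrators without parasitic growth]{Explicit reversible integrators of every order with one evaluation per step and exponentially long stability for analytic Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

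\begin{document}

\begin{abstract}
Reversible integrators allow a neural ODE to be trained without storing its trajectory. The asynchronous leapfrog method, however, carries a parasitic component that can grow exponentially even on integrable problems. Raising its order by composition multiplies the cost of a step and leaves this growth in place. For every $p$ we construct an explicit, exactly reversible method of order $p$ for canonical Hamiltonian systems, separable or not. It keeps $p+1$ vectors and evaluates the vector field once per step. For analytic Hamiltonians, small step size $h$ and starting values accurate to $O(h^p)$, we prove that the parasitic components and the energy error remain $O(h^p)$ over times $\exp(\gamma/\sqrt h)$, as long as the numerical solution stays in a compact set. The step size may be adapted through an analytic function of the state. Moreover, if the linearized flow and its inverse are bounded by $\kappa$ on $[0,T]$ and $\kappa^2T^2h^p$ is small, then the forward and backward passes amplify perturbations by $O(\kappa)$, and the gradient error is $O(\kappa^3T^3h^p)$. This last result extends to every analytic autonomous ODE at the price of one vector--Jacobian product per step.
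\end{abstract}

\maketitle

\section{Introduction}

A neural ODE \cite{Chen} that is discretized by a reversible integrator can be differentiated exactly without storing the intermediate states, since the backward pass recomputes them. The asynchronous leapfrog method (ALF) \cite{Mutze,MALI} and the reversible Heun method \cite{Kidger} achieve this with one auxiliary vector. Maslovskaya, Ober-Bl\"obaum, Offen, Singh and Wembe \cite{MOOSW} raised the order of ALF by Yoshida composition \cite{Yoshida}. Their aim was to learn dynamical systems accurately from long trajectories, as in celestial mechanics and molecular dynamics.

Two obstacles to that aim remain. The first is cost: a step of order $p$ in \cite{MOOSW} takes $2\cdot3^{p/2-1}$ evaluations of the vector field. Shorter product formulas are being developed \cite{MDK}, but they would not remove the second obstacle. The auxiliary vector has dynamics of its own, which can be exponentially unstable when the differential equation is not (Example~\ref{ex:ALF}). McCallum and Foster \cite{MF} stabilize the forward pass by damping, which makes the inverse expand. Shmelev et al.\ \cite{EES} avoid the auxiliary vector and accept approximate reversibility.

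The second obstacle is an old problem of geometric integration. With constant steps ALF is the explicit midpoint rule, and symmetric multistep methods for first order equations have parasitic solutions that in general grow exponentially \cite[Ch.~XV]{HLW}. This happens although these methods preserve a symplectic form on an augmented space \cite{ESS}. Explicit symmetric general linear methods cannot be free of parasitism \cite{BHN}. For symmetric methods with zero growth parameters the parasitic components still typically grow like $\exp(Lh^2t)$ \cite{DH}. The main positive result is due to Hairer and Lubich \cite{HL}. It concerns second order equations $\ddot q=-\nabla U(q)$ and times that are a fixed negative power of $h$. Partitioned multistep methods are studied in \cite{CH}.

Another line of work treats nonseparable Hamiltonians by doubling the phase space \cite{Pihajoki}. The two copies are held together by an implicit projection in \cite{JO} and by a fast rotation in the explicit method of Tao \cite{Tao}. In both cases higher order comes from composition. Burby, Hirvijoki and Leok \cite{BHL} embed a Hamiltonian system as a slow manifold of a nearly periodic map, and control the normal oscillations by a formal adiabatic invariant. The works \cite{Tao,BHL} are the closest to ours, and the idea of confining auxiliary variables by a rotation comes from them.

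The main contribution of this paper is a family of methods that removes both obstacles. We replace the sign change in the velocity update of ALF by $p$ rotations generated by the symplectic matrix $J$. The result is a multistep method whose coefficients are matrices $a+bJ$, so the negative results for scalar coefficients do not apply to it. Order $p$ follows from a linear system for the weights, with one evaluation per step and no negative steps. The weights may have either sign, but we match the direction of each rotation to the sign of its weight. A single positive definite invariant then controls all parasitic components.

For analytic Hamiltonians, and solutions that stay in a compact set, we prove stability and near conservation of energy over exponentially long times (Theorem~\ref{th:long}), also with a state-dependent step size (Corollary~\ref{cor:adaptive}). To our knowledge, no such result was available for a method of arbitrary order with one evaluation per step, even in the separable case. We then show that, under a polynomial restriction on the step size, the network is as well conditioned as the differential equation, and that its gradients converge with order $p$ (Theorem~\ref{th:gradient}). This part extends to analytic autonomous ODEs without Hamiltonian structure (Corollary~\ref{cor:general}). The paper is theoretical and reports no training experiments.

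\section{Background}

\subsection{Hamiltonian neural ODE}
We consider models \cite{HNN} of the form
\begin{equation}\label{eq:ODE}
\dot z=f(z,\theta)=J\nabla_zH(z,\theta),\qquad z(0)=z_0\in\R^{2d},\qquad
J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix}.
\end{equation}
The parameter vector $\theta$ has a fixed value $\theta_*$ and is omitted unless we differentiate with respect to it. Our standing assumption is the following.

\medskip
\noindent\textbf{(A)} The set $\cK\subset\R^{2d}$ is compact and connected, and $H$ is real analytic in a neighbourhood of $\cK\times\{\theta_*\}$.
\medskip

Networks with $\tanh$ or softplus activations are analytic. We write $\Phi(t,s)$ for the Jacobian of the flow from time $s$ to time $t$ along the solution. The number
\begin{equation}\label{eq:kappa}
\kappa=\max_{0\le s,t\le T}\|\Phi(t,s)\|
\end{equation}
measures how strongly the equation itself amplifies perturbations, in either direction of time.

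\subsection{Reversible networks and parasitic growth}
As in \cite{MOOSW}, a method is called reversible if its step has an explicit exact inverse. A step of ALF is
\begin{equation}\label{eq:ALF}
z^+=z+hf\big(z+\tfrac h2v\big),\qquad v^+=2f\big(z+\tfrac h2v\big)-v .
\end{equation}
Two steps of size $h/2$ form the method ALF2. By Taylor expansion it maps $(z,v)$ to
\[
(z,v)+h\big(f(z),\,f'(z)(2f(z)-v)\big)+O(h^2).
\]
In the variables $z$ and $w=v-f(z)$, ALF2 and all its consistent compositions therefore approximate the system
\begin{equation}\label{eq:parasitic}
\dot z=f(z),\qquad \dot w=-f'(z)w .
\end{equation}
As $h\to0$, the Jacobian of the network converges to that of the flow of \eqref{eq:parasitic}. For $\ddot q=F(q)$, which covers the experiments of \cite{MOOSW}, the matrix $\mathrm{diag}(\mathrm{Id},-\mathrm{Id})$ conjugates $-f'$ to $f'$, so the minus sign is harmless. For other systems it can cause an instability.

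\begin{example}\label{ex:ALF}
Let $H(z)=\frac32|z|^2-\frac12|z|^4$ on $\R^2$ and $|z_0|=1$, so that $z(t)=e^{tJ}z_0$. Write $w=az+bJz$. Then $f'(z)w=-bz-3aJz$. The variational equation $\dot w=f'(z)w$ becomes $\dot a=0$, $\dot b=-4a$, hence $\kappa\le1+4T$. The parasitic equation in \eqref{eq:parasitic} becomes $\dot a=2b$, $\dot b=2a$. In the limit $h\to0$, every composition of ALF2 thus amplifies some perturbation by $e^{2T}$, both forward and backward, whatever its order.
\end{example}

\section{New reversible architectures}

The state of the new method is $x=(x_0,\dots,x_p)$ with $x_j\in\R^{2d}$. Given angles $\alpha_j$ and real weights $c_j$ with
\begin{equation}\label{eq:sum}
\alpha_0=0,\qquad c_0=1,\qquad c_0+c_1+\dots+c_p=0,
\end{equation}
a step $x^{n+1}=\Psi_h(x^n)$ is defined by
\begin{equation}\label{eq:method}
y^n=\sum_{j=0}^px_j^n,\qquad x_j^{n+1}=e^{\alpha_jJ}\big(x_j^n+hc_jf(y^n)\big),\quad j=0,\dots,p .
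\end{equation}
Here $e^{\alpha_jJ}=\cos\alpha_j+J\sin\alpha_j$, and the sum $y^n$ approximates $z(nh)$.

By \eqref{eq:sum}, adding the terms $hc_jf(y^n)$ does not change the sum of the vectors. Hence $y^n=\sum_je^{-\alpha_jJ}x_j^{n+1}$, and one evaluation of $f$ inverts the step. The choice $p=1$, $\alpha_1=\pi$, $x_0=z$, $x_1=\frac h2v$ gives exactly ALF. We choose the angles differently.

\begin{Theorem}\label{th:coefficients}
Let $\alpha=\pi(\sqrt5-1)$. For every $p\ge1$ there are distinct nonzero integers $m_1,\dots,m_p$ and real numbers $c_1,\dots,c_p$ such that, with $\alpha_j=m_j\alpha$ and $\tau_j=\cot(\alpha_j/2)$,
\begin{equation}\label{eq:order}
\sum_{j=1}^p\frac{c_j}{1-u\tau_j}=-\frac{u}{(1+u^2)\arctan u}+O(u^p)\qquad(u\to0),
\end{equation}
and
\begin{equation}\label{eq:sign}
m_jc_j>0,\qquad j=1,\dots,p.
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:order}. Condition \eqref{eq:order} is a Vandermonde system for the weights. It gives order $p$, and its constant term is the last equation in \eqref{eq:sum}. Condition \eqref{eq:sign} gives stability. We call \eqref{eq:method} with such coefficients the \emph{rotating leapfrog method} $\RLF_p$.

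\subsection*{Starting values}
Put $\zeta_j=e^{i\alpha_j}$ and
\begin{equation}\label{eq:Aj}
A_j(s)=\frac{c_j\zeta_js}{e^s-\zeta_j}=\sum_{k\ge0}a_{jk}s^k,\qquad j=0,\dots,p.
\end{equation}
A coefficient $a+bi$ of such a series acts on vectors as the real matrix $a+bJ$. Let $z^{(k)}$ be the $k$th time derivative of the exact solution through $z$. Define $S=(S_0,\dots,S_p)$ by
\begin{equation}\label{eq:S}
S_j(z)=\sum_{k=0}^{p-1}a_{jk}h^kz^{(k)} .
\end{equation}
We start from $x^0=\tilde S(z_0)$, where the \emph{starting procedure} $\tilde S$ is any real analytic map with $\tilde S=S+O(h^p)$ on a fixed complex neighbourhood of $\cK\times\{\theta_*\}$. For instance, one may take $p-1$ steps of an explicit Runge--Kutta method of order $p$ and use the derivatives of the interpolating polynomial in \eqref{eq:S}. The difference $x^n-S(y^n)$ measures the parasitic part of the state.

\begin{Theorem}\label{th:long}
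Assume \textup{(A)}, and fix a method $\RLF_p$ and a starting procedure. There are $h_0,\gamma,C>0$ with the following property. If $0<h\le h_0$, $z_0\in\cK$,
\[
nh\le\exp(\gamma/\sqrt h),
\]
and $y^0,\dots,y^n$ lie in $\cK$, then
\begin{equation}\label{eq:long}
|x^n-S(y^n)|\le Ch^p,\qquad |H(y^n)-H(z_0)|\le Ch^p .
\end{equation}
Under the same conditions $Q(y^n)-Q(z_0)=O(h^p)$ for every first integral $Q(z)=\frac12\langle z,Bz\rangle+\langle b,z\rangle$ whose symmetric matrix $B$ commutes with $J$.

There is also a starting procedure for which these estimates hold with $\exp(\gamma/h)$ in place of $\exp(\gamma/\sqrt h)$.
\end{Theorem}

The integrals $Q$ include linear and angular momentum. The proof, given in Appendices~\ref{app:normal} and~\ref{app:proofs}, rests on the fact that $\Psi_h$ is a symplectic map close to a rotation. Averaging shows that the generator $\frac12\sum_{j\ge1}(m_j/c_j)|x_j|^2$ of this rotation is almost conserved in suitable coordinates. By \eqref{eq:sign} it is positive definite.

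\begin{remark}\label{rem:automatic}
Fix $\Delta>0$ and consider the set on which $H$, and optionally some of the integrals $Q$, differ from their values at $z_0$ by at most $\Delta$. If $\cK$ is the connected component of $z_0$ in this set, the hypothesis $y^n\in\cK$ holds automatically for small $h$. Indeed, $y^0=z_0+O(h^p)$ lies in $\cK$. If $y^0,\dots,y^n\in\cK$, then \eqref{eq:long} gives $x_j^n=O(h)$ for $j\ge1$, so $y^{n+1}-y^n=O(h)$. On the segment from $y^n$ to $y^{n+1}$ the conserved quantities deviate by $O(h)$. Thus the segment lies in $\cK$.
\end{remark}

\subsection*{Adaptive stepping}
Let $\ell(z)>0$ be the desired relative step size and let $E=H(z_0)$. The solution through $z_0$ of the Hamiltonian $H_\ell=\ell\,(H-E)$ is the solution of \eqref{eq:ODE} in a new time, in which a step $h$ corresponds to a physical step of about $h\ell(z)$. This is the classical way to vary the step size of a symplectic method \cite{Hairer97,Reich}. Since $H_\ell$ is in general not separable, it usually leads to implicit methods. The method $\RLF_p$ remains explicit.

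\begin{Corollary}\label{cor:adaptive}
Assume \textup{(A)}, let $\ell>0$ be real analytic near $\cK$, and apply $\RLF_p$ to $H_\ell$. Under the conditions of Theorem~\ref{th:long} for $H_\ell$, the parasitic part and $H(y^n)-E$ are $O(h^p)$.
\end{Corollary}

This follows from Theorem~\ref{th:long} because $H_\ell(z_0)=0$ and $\ell$ is bounded below on $\cK$. A step evaluates $H$, $\ell$ and their gradients at one point. No step sizes have to be stored, and the physical time is recovered by a quadrature of $\ell$.

\subsection*{Gradient computations}
For a loss $L(y^n)$ at the final step, set $\lambda_j=\nabla L(y^n)$ for all $j$ and $g=0$. Apply Algorithm~\ref{alg:back} $n$ times, and then backpropagate $\lambda$ through the starting procedure. By the chain rule this gives the exact gradient of the computed loss.

\begin{algorithm}[ht]
\caption{Step backward of $\RLF_p$ for the state and the adjoint}\label{alg:back}
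\begin{algorithmic}
\State 1. Input: states $x_j$, adjoints $\lambda_j$ ($j=0,\dots,p$), accumulated gradient $g$
\State 2. Set $x_j\gets e^{-\alpha_jJ}x_j$ and $\lambda_j\gets e^{-\alpha_jJ}\lambda_j$
\State 3. Set $y=\sum_jx_j$ and $\mu=h\sum_jc_j\lambda_j$
\State 4. Set $x_j\gets x_j-hc_jf(y,\theta)$ and $\lambda_j\gets\lambda_j+\partial_zf(y,\theta)^\top\mu$
\State 5. Set $g\gets g+\partial_\theta f(y,\theta)^\top\mu$
\State 6. Output: $x_j$, $\lambda_j$, $g$
\end{algorithmic}
\end{algorithm}

The next theorem compares this gradient with that of the differential equation. It also bounds the amplification of perturbations, such as rounding errors, in both passes.

\begin{Theorem}\label{th:gradient}
Assume \textup{(A)}, and fix a method $\RLF_p$ and a starting procedure. There are $\varepsilon_0,C>0$, independent of $T$, $\kappa$ and $h$, with the following property. Suppose that $T\ge1$, that the exact solution stays in $\cK$ on $[0,T]$, and that
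\[
\kappa^2T^2h^p\le\varepsilon_0 .
\]
Then for all $0\le l,n\le T/h$, in either order,
\begin{equation}\label{eq:cond}
|y^n-z(nh)|\le C\kappa Th^p,\qquad \Big\|\frac{\partial x^n}{\partial x^l}\Big\|\le C\kappa,
\end{equation}
and
\begin{equation}\label{eq:grad}
\Big\|\frac{\partial y^n}{\partial(z_0,\theta)}-\frac{\partial z(nh)}{\partial(z_0,\theta)}\Big\|\le C\kappa^3T^3h^p .
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:proofs}. The Hamiltonian structure can be supplied by the adjoint equation.

\begin{Corollary}\label{cor:general}
Let $\dot q=F(q,\theta)$ be an autonomous ODE on $\R^d$ that is real analytic near $\cK_0\times\{\theta_*\}$, where $\cK_0$ is compact and connected. Apply $\RLF_p$ to $H(q,\lambda)=\langle\lambda,F(q,\theta)\rangle$ with initial value $(q_0,0)$. If the solution stays in $\cK_0$ on $[0,T]$, then Theorem~\ref{th:gradient} holds with $\kappa$ defined by \eqref{eq:kappa} for the original ODE.
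\end{Corollary}

\begin{proof}
The vector field is $(F,-\partial_qF^\top\lambda)$, and the solution is $(q(t),0)$. If $\Phi$ is the linearized flow of the original ODE, that of the lifted system is $\mathrm{diag}(\Phi(t,s),\Phi(s,t)^\top)$. Both systems therefore have the same $\kappa$. Apply Theorem~\ref{th:gradient} with $\cK=\cK_0\times\{0\}$.
\end{proof}

In this case a step costs one evaluation of $F$ and one vector--Jacobian product.

\subsection*{Costs comparison}
Table~\ref{tab:costs} summarizes the costs. Besides the evaluation of $f$, a step of $\RLF_p$ takes $O(pd)$ arithmetic operations. The constants in our estimates, including $h_0$, depend on $p$. The table therefore does not decide which method is fastest at a given tolerance.

\begin{table}[ht]
\caption{Cost of a step, and amplification of perturbations over $[0,T]$ in Example~\ref{ex:ALF} as $h\to0$}\label{tab:costs}
\begin{tabular}{lcccc}
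\toprule
Method&Order&Evaluations of $f$&State vectors&Amplification\\
\midrule
ALF \cite{Mutze,MALI}&$2$&$1$&$2$&$e^{2T}$\\
Yoshida--ALF2 \cite{MOOSW}&even $p$&$2\cdot3^{p/2-1}$&$2$&$e^{2T}$\\
$\RLF_p$&any $p$&$1$&$p+1$&$O(T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}

\subsection{Methods of order two and four}
The first four equations in \eqref{eq:order} require $\sum_{j\ge1}c_j\tau_j^k$ to equal $-1,0,\frac23,0$ for $k=0,1,2,3$. Small integers already satisfy \eqref{eq:sign}. With the weights rounded to four decimals, one obtains
\begin{align*}
p=2:&\quad m=(-1,-2),& c&\approx(-0.7374,\,-0.2626),\\
p=4:&\quad m=(-1,-2,3,5),& c&\approx(-0.6783,\,-0.6231,\,0.2658,\,0.0356).
\end{align*}
The exact weights are given by \eqref{eq:weights}.

\subsection{Nonlinear oscillator}
In Example~\ref{ex:ALF} we have $\kappa\le1+4T$. If $T^4h^p$ is small, $\RLF_p$ amplifies perturbations by $O(T)$ and has gradient error $O(T^6h^p)$. The sets $\{|H-E|\le\Delta\}$ are compact. By Remark~\ref{rem:automatic}, the estimates \eqref{eq:long} hold without any hypothesis on the numerical solution.

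\subsection{Kepler problem}
Consider a planar Kepler orbit with negative energy and nonzero angular momentum, and take $\ell=|q|^{3/2}$. The angular momentum is a first integral of $H_\ell$ of the type covered by Theorem~\ref{th:long}. The states whose energy and angular momentum are within a small $\Delta$ of the initial values form a compact set that avoids $q=0$. The argument of Remark~\ref{rem:automatic} therefore applies to Corollary~\ref{cor:adaptive}. For small $h$ we obtain an explicit, adaptive and reversible method of any order $p$, with one force evaluation per step. It keeps the errors in energy and angular momentum at $O(h^p)$ for $h^{-1}\exp(\gamma/\sqrt h)$ steps.

\section{Conclusion}

Replacing the sign change of ALF by rotations gives explicit reversible methods of every order with one evaluation per step. For analytic Hamiltonian systems with solutions in a compact set, the parasitic components and the energy error stay of size $h^p$ over exponentially long times. Under the step size restriction of Theorem~\ref{th:gradient}, the network amplifies perturbations by at most a constant times the bound for the differential equation.

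The analysis does not cover step size control by acceptance and rejection. For strongly dissipative equations $\kappa$ is exponentially large, and Corollary~\ref{cor:general} then says little. The choice of the integers $m_j$ for small error constants, and the performance in training, remain to be studied.

\appendix

\section{Order conditions}\label{app:order}

\subsection{Proof of Theorem~\ref{th:coefficients}}
Expand the function on the right of \eqref{eq:order} as $\sum_k\mu_ku^k$, where $\mu_0=-1$. Then \eqref{eq:order} says that $\sum_{j\ge1}c_j\tau_j^k=\mu_k$ for $0\le k<p$. Let $\Lambda$ be the linear functional on polynomials in $\tau$ with $\Lambda(\tau^k)=\mu_k$. For distinct real nodes $\tau_j$ the unique solution is
\begin{equation}\label{eq:weights}
c_j=\frac{\Lambda\big(\prod_{l\ne j}(\tau-\tau_l)\big)}{\prod_{l\ne j}(\tau_j-\tau_l)} .
\end{equation}
The numerator is a nonzero polynomial in the nodes, since the coefficient of $\prod_{l\ne j}\tau_l$ is $\pm\mu_0$. Hence there are distinct angles in $(0,2\pi)$ for which all $c_j$ are nonzero. The signs of the $c_j$ do not change under small changes of these angles.

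As $\alpha/2\pi$ is irrational, the positive multiples of $\alpha$ are dense modulo $2\pi$, and so are the negative multiples. Approximate the $j$th angle by $m_j\alpha$, where $m_j$ has the sign of $c_j$, and recompute the weights from \eqref{eq:weights}. This gives \eqref{eq:order} and \eqref{eq:sign}. \qed

\subsection{Consequences of the order conditions}
Throughout the appendices $\langle u,v\rangle=u^\top v$, also for complex vectors, while $|\cdot|$ is the Euclidean norm.

\begin{Lemma}\label{lem:A}
The series $A=\sum_{j=0}^pA_j$ satisfies $A(s)=1+O(s^p)$.
\end{Lemma}

\begin{proof}
Put $s=i\psi$ and $u=\tan(\psi/2)$. Then $A_j(i\psi)=c_j\frac\psi2\big(\cot\frac{\psi-\alpha_j}2-i\big)$. We have $\cot\frac\psi2=\frac1u$ and, for $j\ge1$,
\[
\cot\frac{\psi-\alpha_j}2=\frac1u-\frac{1+u^2}{u(1-u\tau_j)} .
\]
Summing with \eqref{eq:sum}, and then using \eqref{eq:order}, we find
\[
A(i\psi)=-\arctan u\;\frac{1+u^2}{u}\sum_{j=1}^p\frac{c_j}{1-u\tau_j}=1+O(u^p).\qedhere
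\]
\end{proof}

\begin{Lemma}\label{lem:B}
Let $B$ be a real matrix that commutes with $J$. For smooth curves $u(t)$, $v(t)$ put $u_j=\sum_{k<p}a_{jk}h^ku^{(k)}(0)$ and $v_j=\sum_{k<p}a_{jk}h^kv^{(k)}(0)$. Then
\[
\sum_{j=0}^p\frac{\langle u_j,Bv_j\rangle}{c_j}=\sum_{k<p}a_{0k}h^k\,\frac{d^k}{dt^k}\Big|_{t=0}\langle u(t),Bv(t)\rangle+O(h^p).
\]
\end{Lemma}

\begin{proof}
Let a bar denote conjugation of the coefficients, and set $P(s,s')=\sum_jc_j^{-1}\bar A_j(s)A_j(s')$. From $e^sA_j(s)=\zeta_j(A_j(s)+c_js)$, $|\zeta_j|=1$ and $\sum_jc_j=0$ we obtain
\[
(e^{s+s'}-1)P(s,s')=s'\bar A(s)+sA(s').
\]
By Lemma~\ref{lem:A} the right side equals $s+s'$ up to terms of degree at least $p+1$. Since $A_0(s)=s/(e^s-1)$, the series $P(s,s')$ and $A_0(s+s')$ agree in all degrees below $p$.

Conjugation of $a+bi$ corresponds to transposition of $a+bJ$, and $B$ commutes with these matrices. Up to $O(h^p)$, the left side of the claim is therefore
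\[
\sum_{k+l<p}h^{k+l}\big\langle u^{(k)}(0),BP_{kl}v^{(l)}(0)\big\rangle,
\]
where $P_{kl}=\binom{k+l}{k}a_{0,k+l}$ are the coefficients of $P$. They are real, and Leibniz's rule gives the claim.
\end{proof}

\section{A normal form for the method}\label{app:normal}

Write $x=(x_0,w)$ with $w=(x_1,\dots,x_p)$, and let $\Sigma x=\sum_jx_j$. Put $\omega(u,v)=\langle u,Jv\rangle$, and equip the augmented space with the symplectic form
\[
\Omega(u,v)=\sum_{j=0}^pc_j^{-1}\omega(u_j,v_j).
\]
The vector field $X_F$ defined by $\Omega(X_F,\cdot)=dF$ has components $c_jJ\nabla_{x_j}F$. We denote its flow by $\varphi_F^t$ and set $\{F,F'\}=dF(X_{F'})$.

Let $G(x)=H(\Sigma x)$. By \eqref{eq:sum} the flow of $G$ leaves $\Sigma x$ fixed, so $\varphi_G^h$ adds $hc_jf(\Sigma x)$ to $x_j$. Let
\[
|w|_*^2=\sum_{j=1}^p\frac{m_j}{c_j}\langle x_j,x_j\rangle .
\]
By \eqref{eq:sign}, $|\cdot|_*$ is a norm on real vectors. The flow of $\frac12|w|_*^2$ is the rotation $R_\phi x=(e^{m_j\phi J}x_j)_j$, where $m_0=0$. The points fixed by all $R_\phi$ are those with $w=0$. With $R=R_\alpha$, the method is
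\[
\Psi_h=R\circ\varphi_G^h .
\]

We use the following conventions. An estimate \emph{near} a compact set holds uniformly on a complex neighbourhood whose radius does not depend on $h$. We shrink this radius a bounded number of times without comment. In particular, by Cauchy's inequality, such estimates may be differentiated. The maps in the statements below are holomorphic, also in $\theta$ near $\theta_*$, and real for real arguments. Let $m_*=\max_j|m_j|$.

\begin{Proposition}\label{prop:normal}
Assume \textup{(A)}. There is $\gamma_0>0$ such that the following holds for small $h$. Let $K$ be an integer with $2m_*\le K\le h^{-1/2}$, and let $N=\lfloor\gamma_0/(Kh)\rfloor$. Near $\cK\times\{0\}$ there are a symplectic map $\cT=\id+O(\sqrt h)$ and a function $\cH=O(1)$, with $\cH\circ R_\phi=\cH$ for all real $\phi$, such that
\begin{equation}\label{eq:normal}
\cT^{-1}\circ\Psi_h\circ\cT=R\circ\varphi_\cH^h+O\big(h2^{-N}+h\min\{e^{-K},|w|^2\}\big).
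\end{equation}
The constants are independent of $K$.
\end{Proposition}

The proof adapts iterated averaging \cite{Neishtadt,Simo} and the weighted norms of \cite{Poschel} to the present map.

\begin{proof}
\emph{Norms.} Let $\cD_\rho$ be the open complex $\rho$-neighbourhood of $\cK\times\{0\}$. It is invariant under $R_\phi$ for real $\phi$. We consider functions $F(x,\sigma)$ that are holomorphic in $x\in\cD_\rho$ and continuous in $\sigma\in[0,1]$. Their harmonics
\[
F_k(x,\sigma)=\frac1{2\pi}\int_0^{2\pi}F(R_\phi x,\sigma)e^{-ik\phi}\,d\phi
\]
satisfy $F_k\circ R_\phi=e^{ik\phi}F_k$. In this proof $i$ is the scalar imaginary unit. Define
\[
\|F\|_\rho=\sum_{k\in\mathbb Z}e^{|k|}\sup_{\cD_\rho\times[0,1]}\big(|F_k|+|\nabla F_k|\big).
\]
Choose $r\le1$ so small that $G(R_\phi x)$ and its gradient in $x$ are holomorphic and bounded for $x\in\cD_{3r}$ and $|\mathrm{Im}\,\phi|\le2$. A shift of the contour bounds the $k$th harmonic by $O(e^{-2|k|})$. Hence $\|G\|_{3r}\le M$ for some $M>0$.

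The rotations are symplectic, so the bracket of harmonics $k$ and $l$ is a harmonic $k+l$. With $C_1=2\max_j|c_j|$ and $0<\delta\le r$, Cauchy's inequality gives
\[
\|\{F,F'\}\|_{\rho-\delta}\le\frac{C_1}\delta\|F\|_\rho\|F'\|_\rho .
\]
Let $L_\chi F=\{F,\chi\}$. Applying this bound $n$ times with $\delta/n$, and using $n^n\le e^nn!$, we get
\begin{equation}\label{eq:Lie}
\|L_\chi^nF\|_{\rho-\delta}\le n!\,q^n\|F\|_\rho,\qquad q=eC_1\|\chi\|_\rho/\delta .
\end{equation}

\emph{Small divisors.} Let $\beta=(\sqrt5-1)/2=\alpha/2\pi$ and $\beta'=\beta-\sqrt5$. For $k\ne0$ let $l$ be the integer nearest to $k\beta$. Then $|l-k\beta|\,|l-k\beta'|=|l^2+lk-k^2|\ge1$ and $|l-k\beta'|\le3|k|$. Therefore
\begin{equation}\label{eq:divisor}
|e^{ik\alpha}-1|\ge4|l-k\beta|\ge1/|k| .
\end{equation}
Define the projection
\[
\Pi F=\int_0^1F_0\,d\sigma+\sum_{|k|>K}F_k ,
\]
which satisfies $\|\Pi F\|_\rho\le\|F\|_\rho$. Given $F$, set
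\[
\chi(x,\sigma)=\int_0^\sigma(F-\Pi F)\,d\sigma'+\sum_{0<|k|\le K}\frac1{e^{ik\alpha}-1}\int_0^1F_k\,d\sigma' .
\]
Checking each harmonic, and using \eqref{eq:divisor} and $K\ge2$, we find
\begin{equation}\label{eq:homological}
\partial_\sigma\chi=F-\Pi F,\qquad\chi(x,1)=\chi(Rx,0),\qquad\|\chi\|_\rho\le2K\|F\|_\rho .
\end{equation}
If $F$ is real for real arguments, so are $\Pi F$ and $\chi$.

\emph{One change of variables.} Suppose that $q\le1/16$. For complex times of modulus at most $2$, the flow of $\chi(\cdot,\sigma)$ maps $\cD_{\rho-\delta}$ into $\cD_\rho$. Let $\cT_\sigma$ be its time-one map. The substitution $x=\cT_\sigma(x')$ turns the system with time $\sigma$ and Hamiltonian $P(x,\sigma)$ into the system with Hamiltonian
\begin{equation}\label{eq:transform}
P\circ\cT_\sigma-\int_0^1(\partial_\sigma\chi)\circ\varphi^t_{\chi(\cdot,\sigma)}\,dt
=\sum_{n\ge0}\frac{L_\chi^nP}{n!}-\sum_{n\ge0}\frac{L_\chi^n\partial_\sigma\chi}{(n+1)!}.
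\end{equation}
Let $U$ and $U'$ be the evolution maps of the two systems from $\sigma=0$ to $\sigma=1$. Then $U\circ\cT_0=\cT_1\circ U'$. The second identity in \eqref{eq:homological} gives $\cT_1=R^{-1}\circ\cT_0\circ R$. Consequently
\begin{equation}\label{eq:conjugate}
(R\circ U)\circ\cT_0=\cT_0\circ(R\circ U').
\end{equation}

\emph{Iteration.} Put $\varepsilon=Mh$, $\gamma_0=r/(32eC_1M)$, $\delta=r/N$ and $\rho_\nu=3r-\nu\delta$. For $\nu=0,\dots,N$ we construct Hamiltonians $P^\nu=Z^\nu+F^\nu$ with
\[
\Pi Z^\nu=Z^\nu,\qquad\|Z^\nu\|_{\rho_\nu}\le(2-2^{1-\nu})\varepsilon,\qquad\|F^\nu\|_{\rho_\nu}\le2^{-\nu}\varepsilon .
\]
We begin with $Z^0=0$ and $F^0=hG$, for which $R\circ U=\Psi_h$. At stage $\nu$ we solve \eqref{eq:homological} with $F=F^\nu$. Since $KNh\le\gamma_0$,
\[
q\le\frac{2eC_1KN}r\,\|F^\nu\|_{\rho_\nu}\le\frac{2^{-\nu}}{16}.
\]
By \eqref{eq:transform} the new Hamiltonian is the sum of $Z^{\nu+1}=Z^\nu+\Pi F^\nu$ and
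\[
F^{\nu+1}=\sum_{n\ge1}\frac{L_\chi^nP^\nu}{n!}-\sum_{n\ge1}\frac{L_\chi^n(F^\nu-\Pi F^\nu)}{(n+1)!}.
\]
Both $P^\nu$ and $F^\nu-\Pi F^\nu$ have norm at most $2\varepsilon$. By \eqref{eq:Lie},
\[
\|F^{\nu+1}\|_{\rho_{\nu+1}}\le4\varepsilon q/(1-q)\le2^{-\nu-1}\varepsilon,
\]
which completes the induction.

\emph{The remainder.} Let $\cT$ be the composition of the $N$ maps $\cT_0$. By \eqref{eq:homological} it moves the points of $\cD_{2r}$ by at most $\sum_\nu C_1K2^{-\nu}\varepsilon=O(\sqrt h)$. In particular it is invertible near $\cK\times\{0\}$. All intermediate vector fields are $O(h)$, so trajectories that start in $\cD_r$ remain in the domains for $0\le\sigma\le1$. By \eqref{eq:conjugate}, $\cT^{-1}\circ\Psi_h\circ\cT=R\circ U^N$, where $U^N$ is the evolution map of $P^N$.

Let $h\cH$ be the zeroth harmonic of $Z^N$. It does not depend on $\sigma$, it is invariant under the rotations, and $|\cH|\le2M$. The rest $Z^N-h\cH$ contains only harmonics $|k|>K$, so its gradient is at most $2\varepsilon e^{-K}$. Taylor terms of degree at most two in $w$ contain only harmonics $|k|\le2m_*\le K$. Thus the rest vanishes to third order at $w=0$, and its gradient is also $O(h|w|^2)$. Finally, $|\nabla F^N|\le2^{-N}\varepsilon$.

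The flow of $\cH$ commutes with the rotations and hence preserves $\{w=0\}$. Over a time $h$ it therefore changes $|w|$ by a bounded factor. Gronwall's inequality along this flow gives \eqref{eq:normal}.
\end{proof}

\section{Long-time and gradient estimates}\label{app:proofs}

\subsection{The slow dynamics}
We first identify the dynamics of the normal form on $\{w=0\}$. The map $Y(\xi)=\Sigma\cT(\xi,0)=\xi+O(\sqrt h)$ is invertible near $\cK$. Introduce coordinates $(\eta,w)$ by
\[
x=\Theta(\eta,w)=\cT(Y^{-1}(\eta),w).
\]
Then $\Theta=\id+O(\sqrt h)$, and $\Gamma(\eta)=\Theta(\eta,0)$ satisfies $\Sigma\Gamma(\eta)=\eta$.

Let $\hat\cH(\eta,w)=\cH(Y^{-1}(\eta),w)$, and let $\hat\varphi^t$ be the flow of $\cH$ in the new coordinates. The change of variables does not involve $w$. Hence $R\circ\hat\varphi^h$ commutes with the rotations and preserves both $\hat\cH$ and, by Noether's theorem, $|w|_*$. On $\{w=0\}$ the flow is generated by a vector field $\tilde f=O(1)$. Put $\tilde H=\hat\cH(\cdot,0)$. Since $\cT$ is symplectic,
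\begin{equation}\label{eq:slowHam}
(\Gamma^*\Omega)(\tilde f,\cdot)=d\tilde H .
\end{equation}

\begin{Lemma}\label{lem:slow}
Near $\cK$ we have $\tilde f=f+O(h^p)$ and $\Gamma=S+O(h^p)$. Moreover, $\tilde H-H$ is constant on $\cK$ up to $O(h^p)$.
\end{Lemma}

\begin{proof}
Let $\tilde D$ be the derivative along $\tilde f$, acting on each component of a vector valued function. For a power series $a$, let $a(h\tilde D)$ be its truncation at degree $p$, with the coefficients acting as in \eqref{eq:S}. On functions that are $O(1)$ near $\cK$ we have $a(h\tilde D)b(h\tilde D)=(ab)(h\tilde D)+O(h^{p+1})$.

At $w=0$ the remainder in \eqref{eq:normal} is $O(h^{p+1})$, because $N\ge\gamma_0h^{-1/2}-1$. Up to this error, $\Psi_h\circ\Gamma$ equals $\Gamma$ composed with the time-$h$ flow of $\tilde f$. Using \eqref{eq:method}, $\Sigma\Gamma=\id$ and Taylor's formula, we obtain
\begin{equation}\label{eq:invariance}
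(e^{h\tilde D}-\zeta_j)\Gamma_j=hc_j\zeta_jf+O(h^{p+1}),\qquad j=0,\dots,p .
\end{equation}
The function $s/(e^s-\zeta_j)$ is a power series for every $j$, including $j=0$. Applying it to \eqref{eq:invariance} gives $h\tilde D\Gamma_j=hA_j(h\tilde D)f+O(h^{p+1})$. We sum over $j$. Since $\tilde D\,\id=\tilde f$, Lemma~\ref{lem:A} yields $\tilde f=f+O(h^p)$.

For $j\ge1$ we can also apply the power series $1/(e^s-\zeta_j)$ to \eqref{eq:invariance}. As $hf=h\tilde D\,\id+O(h^{p+1})$, this gives $\Gamma_j=A_j(h\tilde D)\,\id+O(h^{p+1})$. Replacing $\tilde f$ by $f$ shows that $\Gamma_j=S_j+O(h^p)$. The case $j=0$ follows because $\Sigma\Gamma=\id$ and, by Lemma~\ref{lem:A}, $\Sigma S=\id$.

Let $u(t)$ and $v(t)$ solve the variational equation along an exact solution of \eqref{eq:ODE}. The derivative of $S_j$ maps $u(0)$ and $v(0)$ to the vectors $u_j$ and $v_j$ of Lemma~\ref{lem:B}. The function $\omega(u(t),v(t))$ is constant and $a_{00}=1$. Lemma~\ref{lem:B} with $B=J$ therefore gives $S^*\Omega=\omega+O(h^p)$. Hence $\Gamma^*\Omega=\omega+O(h^p)$, and by \eqref{eq:slowHam}
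\[
d\tilde H=\omega(f,\cdot)+O(h^p)=dH+O(h^p).
\]
Since $\cK$ is compact and connected, any two of its points are joined by a path of uniformly bounded length in the neighbourhood where this estimate holds. Integration along the path proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:long}}
Take $K=\lfloor h^{-1/2}\rfloor$. The remainder in \eqref{eq:normal} is then $O(he^{-2\gamma/\sqrt h})$ for some $\gamma>0$. Write $x^n=\Theta(\eta^n,w^n)$. By Lemma~\ref{lem:slow},
\[
(\eta^0,w^0)=(z_0,0)+O(h^p).
\]
While the iterates stay in the domain of \eqref{eq:normal}, one step changes $|w|_*$ and $\hat\cH$ by $O(he^{-2\gamma/\sqrt h})$. For $nh\le e^{\gamma/\sqrt h}$ the total change is $O(e^{-\gamma/\sqrt h})=O(h^p)$. Thus
\begin{equation}\label{eq:conserved}
w^n=O(h^p),\qquad\hat\cH(\eta^n,w^n)=\tilde H(z_0)+O(h^p).
\end{equation}
It follows that $x^n=\Gamma(\eta^n)+O(h^p)$ and $y^n=\eta^n+O(h^p)$. If $y^n\in\cK$, the point $(\eta^n,w^n)$ is within $O(h^p)$ of $\cK\times\{0\}$, so \eqref{eq:normal} applies to the next step as well. By induction, \eqref{eq:conserved} holds for all $n$ in the theorem. Lemma~\ref{lem:slow} now gives $x^n=S(y^n)+O(h^p)$ and
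\[
H(y^n)-H(z_0)=\tilde H(y^n)-\tilde H(z_0)+O(h^p)=O(h^p).
\]

For a first integral $Q$ as in the theorem, put
\[
\hat Q(x)=\frac12\sum_{j=0}^pc_j^{-1}\langle x_j,Bx_j\rangle+\langle b,x_0\rangle .
\]
The rotation $R$ preserves $\hat Q$, because $B$ commutes with $J$. By \eqref{eq:sum}, the map $\varphi_G^h$ changes $\hat Q$ by $h\langle By+b,f(y)\rangle=0$, where $y=\Sigma x$. So $\hat Q(x^n)$ is constant. By Lemma~\ref{lem:B} and \eqref{eq:S},
\[
\hat Q(S(z))=\sum_{k<p}a_{0k}h^k\,\frac{d^k}{dt^k}\Big|_{t=0}Q(z(t))+O(h^p)=Q(z)+O(h^p).
\]
Together with $x^n=S(y^n)+O(h^p)$ this proves the claim about $Q$.

For the last statement take $K=2m_*$, so that $N$ is of order $1/h$. Use $\tilde S=\Gamma$, which is a starting procedure by Lemma~\ref{lem:slow}. Then $w^0=0$. As long as $|w^n|\le2^{-N/2}$, one step changes $|w|_*$ and $\hat\cH$ by $O(h2^{-N})$. For $nh\le2^{N/4}$ the total change is $O(2^{-3N/4})$, so the bound on $|w^n|$ persists when $h$ is small. Hence \eqref{eq:conserved} holds on this longer interval, and the rest of the proof is unchanged. \qed

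\subsection{Proof of Theorem~\ref{th:gradient}}
We use the preceding construction with $K=\lfloor h^{-1/2}\rfloor$ and with $\cK$ replaced by a small compact connected neighbourhood $\cK'$ of $\cK$. For small $\varepsilon_0$ we have $h\le h_0$ and $T\le h^{-p/2}\le e^{\gamma/\sqrt h}$. Near $\cK'\times\{0\}$,
\begin{equation}\label{eq:step}
\Theta^{-1}\circ\Psi_h\circ\Theta=R\circ\hat\varphi^h+O(h^{p+1}).
\end{equation}
Since $\hat\varphi^h=\id+O(h)$, its second derivatives, including those in $\theta$, are $O(h)$. Put $t_n=nh$.

\emph{The solution.} As long as the $y^n$ stay in $\cK'$, \eqref{eq:conserved} gives $w^n=O(h^p)$. By \eqref{eq:step} and Lemma~\ref{lem:slow}, the error $e_n=\eta^n-z(t_n)$ satisfies $e_0=O(h^p)$ and
\[
e_{n+1}=\Phi(t_{n+1},t_n)e_n+O\big(h|e_n|^2+h^{p+1}\big).
\]
Variation of constants gives $|e_n|\le C_2\kappa T\big(h^p+\max_{l<n}|e_l|^2\big)$. If $4C_2^2\varepsilon_0\le1$, induction shows that $|e_n|\le2C_2\delta$, where
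\[
\delta=\kappa Th^p\le\varepsilon_0 .
\]
As $y^n=\eta^n+O(h^p)$, the same induction keeps $y^n$ in $\cK'$ for small $\varepsilon_0$. This proves the first estimate in \eqref{eq:cond}.

\emph{The Jacobian of one step.} The map $R\circ\hat\varphi^h$ commutes with all rotations. These act trivially on $(\eta,\theta)$ and fix no nonzero $w$. At the point $(z(t_n),0)$ its derivative therefore does not couple $w$ with $(\eta,\theta)$. Its $w$-block $O_n$ is an isometry for $|\cdot|_*$, because the map preserves that norm. By Lemma~\ref{lem:slow}, its $(\eta,\theta)$-block is that of the exact flow up to $O(h^{p+1})$. Set
\[
M_n=\mathrm{diag}\big(\Phi(t_{n+1},t_n),O_n\big).
\]
Let $b_n=O(h)$ be the $\theta$-derivative of the exact time-$h$ flow at $z(t_n)$, extended by zero in the $w$-components. The point $(\eta^n,w^n)$ is within $O(\delta)$ of $(z(t_n),0)$. The derivatives of \eqref{eq:step} at $(\eta^n,w^n)$ with respect to the state and to $\theta$ are thus
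\[
\hat M_n=M_n+O(h\delta),\qquad\hat b_n=b_n+O(h\delta).
\]

\emph{Products.} Write $M_{n,l}=M_{n-1}\cdots M_l$ for $l\le n$, and likewise $\hat M_{n,l}$. In the norm $(|\eta|^2+|w|_*^2)^{1/2}$ the matrices $M_{n,l}$ and their inverses are bounded by $\kappa$. We have
\[
\hat M_{n,l}-M_{n,l}=\sum_{k=l}^{n-1}M_{n,k+1}(\hat M_k-M_k)\hat M_{k,l}.
\]
Since $\kappa T\delta\le\varepsilon_0$, the discrete Gronwall inequality gives, for small $\varepsilon_0$,
\begin{equation}\label{eq:products}
\|\hat M_{n,l}\|\le\kappa e^{O(\kappa T\delta)}\le2\kappa,\qquad
\|\hat M_{n,l}-M_{n,l}\|=O(\kappa^2T\delta).
\end{equation}
The same argument applies to the inverses, because $\hat M_n^{-1}=M_n^{-1}+O(h\delta)$. The derivatives of $\Theta$ and $\Theta^{-1}$ are bounded, so the second estimate in \eqref{eq:cond} follows.

\emph{The gradient.} Let $V_n=\partial(\eta^n,w^n)/\partial(z_0,\theta)$. Then
\[
V_n=\hat M_{n,0}V_0+\sum_{l<n}\hat M_{n,l+1}\,(0\;\;\hat b_l).
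\]
Since $\Theta^{-1}(\tilde S(z))=(z,0)+O(h^p)$ near $\cK$, jointly in $\theta$, we have $V_0=\left(\begin{smallmatrix}\mathrm{Id}&0\\0&0\end{smallmatrix}\right)+O(h^p)$. The same formula without hats, and with this limit in place of $V_0$, produces the exact sensitivity $\partial z(t_n)/\partial(z_0,\theta)$ extended by zero in the $w$-components. By \eqref{eq:products} the two differ by $O(\kappa^2T^2\delta)=O(\kappa^3T^3h^p)$, and $V_n=O(\kappa T)$.

Finally, $y^n=\Sigma\Theta(\eta^n,w^n)$, and $\Sigma\Theta(\eta,0)=\eta$ for every $\theta$. At $(\eta^n,w^n)$ the derivatives of $\Sigma\Theta$ with respect to $\eta$, $\theta$ and $w$ are therefore $\mathrm{Id}+O(h^p)$, $O(h^p)$ and $O(1)$. The chain rule gives \eqref{eq:grad}. \qed

\end{document}
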